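# The Price of Not Seeing the Graph: Exact Competitive Ratios for Targeted Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner shifts the incentives of agents in a linear-quadratic network game. She knows the probability of each edge, but not which edges are present. Brown and Patange gave spectral conditions under which she loses almost nothing against a planner who sees the graph. We determine how much she can lose without those conditions. Our results are asymptotic, and assume independent edges, a large budget, and a top adjacency eigenvalue much larger than $\log n$. Let actions be complements, and let $\rho\in(0,1)$ be the limiting spectral radius of the interaction matrix. The best ratio that can be guaranteed over all distributions is exactly $2(1-\rho)^2/(s+s^2)$, where $s=\sqrt{1-\rho^2}$, and a polynomial-time intervention attains it. We also find the exact ratio for block models with $m\ge2$ groups. It has order $(1-\rho)^{1-1/(2^{m-1}-1)}$ as $\rho\to1$. For graphs with given expected degrees the exact ratio is $(1+\rho^2)/(1+\rho)^2>1/2$, attained by a closed-form correction to degree targeting. Under a slightly stronger density assumption, the general ratio is also exact for strategic substitutes, where Erdős–Rényi graphs are a worst case.

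## 1 Introduction

A subsidy paid to one member of a network changes what her neighbors do, and then what their neighbors do. Galeotti, Golub and Goyal [8] showed that when actions are complements, a planner with a large budget should spend it along the first eigenvector of the adjacency matrix.

Brown and Patange [4] considered a planner who knows only the distribution of the graph. They proved that the first eigenvector of the expected adjacency matrix is near-optimal when that matrix has a spectral gap which is large compared with the noise. This excludes networks dominated by hubs, such as power law graphs with exponent above $5/2$. There the informed planner pays both a hub and the hub's neighbors, while the uninformed planner cannot find the neighbors.

What fraction of the optimal welfare can the uninformed planner always secure? Which distribution is worst for her? Does it help if the network consists of only a few groups? We answer these questions exactly, in the manner of a prophet inequality.

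### 1.1 Contributions

We work with large budgets and with independent-edge graphs whose top eigenvalue is much larger than $\log n$. The strength of network effects is a fixed number $\rho\in(0,1)$. For complements, we construct an intervention that is asymptotically the best one available without seeing the graph. We then compute its worst-case competitive ratio. With $s=\sqrt{1-\rho^2}$, the answers are as follows.

| Distributions | Exact worst-case ratio | As $\rho\to1$ |
|---|---|---|
| Given expected degrees, or two groups | $(1+\rho^2)/(1+\rho)^2$ | $\to1/2$ |
| $m\geq 2$ groups | $c_m(\rho)$, from a scalar recursion | $\sim\frac12(2-2\rho)^{1-1/(2^{m-1}-1)}$ |
| All | $2(1-\rho)^2/(s+s^2)$ | $\sim\sqrt2\,(1-\rho)^{3/2}$ |

Thus a constant fraction of the welfare survives with two groups, but not with three. The exponents $0,\frac23,\frac67,\dots$ tend to $1$, whereas the exponent for unrestricted distributions is $\frac32$.

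For expected degrees $w_i$, the guarantee is attained by paying agent $i$ in proportion to $w_i/(\lambda^2-w_i)$, for an explicit $\lambda$. The rule of [4] pays in proportion to $w_i$, and we show that it can get as little as $(1-\rho)^2$.

### 1.2 Related Work

The closest work is [4]. Parise and Ozdaglar [13] and Klopp and Noskov [10] also design interventions from a known or estimated graphon. They study regimes in which the graph is well approximated by its mean and the loss vanishes. We are not aware of an earlier worst-case ratio outside such regimes.

The threshold $5/2$ for the top eigenvalue of power law graphs is due to Chung, Lu and Vu [6]. Nadakuditi and Newman [12] describe the spectra of graphs with given expected degrees, including eigenvectors that split their weight between a hub and its neighbors. For rigorous work on eigenvectors of these graphs, see [5, 7].

Our tools come from free probability. We use the matrix Dyson equation (see [9]) and Lehner's variational formula for the spectral edge [11]. That these describe general inhomogeneous random matrices was shown in [1, 2, 3], and we import those results for substitutes. For complements we prove the approximation directly, under a weaker density assumption, by imitating the Fock space model used in [11]. Our main contribution is the solution of the resulting extremal problem over all mean and variance profiles.

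## 2 Model and Preliminary Results

### 2.1 Setting

There are $n$ agents on a simple graph with adjacency matrix $A$. Agent $i$ chooses $a_i\in\mathbb R$ and receives
$$b_ia_i-\tfrac12a_i^2+\beta\sum_jA_{ij}a_ia_j,$$
where $b_i\ge0$. We take $\beta>0$ until Section 5. Write $\lambda_1$ for the largest eigenvalue and $v_1$ for a corresponding unit eigenvector, chosen nonnegative for nonnegative matrices. When $\lambda_1(\beta A)<1$, the equilibrium is $Rb$ with $R=(I-\beta A)^{-1}$.

### 2.2 Targeted Intervention

An intervention is a vector $y$ with $\|y\|^2\le C$. It produces welfare $W(y)=\frac12\|R(b+y)\|^2$. Its *competitive ratio* is $W(y)/W(y^*)$, where $y^*$ is optimal for the realized graph. An intervention is *oblivious* if it is independent of $A$; it may depend on the distribution of $A$. The budget is *large* if $\|b\|^2=o(C)$.

All limits are along sequences with $n\to\infty$. The symbol $o(1)$ is meant in norm for vectors and matrices, uniformly for quantities indexed by vertices, and in probability for random quantities. A *bounded* matrix has spectral norm $O(1)$. The entries of a diagonal matrix $K$ are written $K_i$.

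### 2.3 Random Graph Models

A symmetric matrix $\bar A\in[0,1]^{n\times n}$ specifies a distribution in which each pair $i<j$ is an edge independently with probability $\bar A_{ij}$. Let $d_{\max}$ be its largest row sum. In a *block model*, $\bar A_{ij}$ depends only on the groups of $i$ and $j$. In a *$G(w)$ graph*, $\bar A_{ij}=w_iw_j/\sum_kw_k$, where $w_1\ge\dots\ge w_n>0$ and $w_1^2\le\sum_kw_k$.

**Definition 1 (Dimension).** The dimension of $\bar A$ is the dimension of the space spanned by its columns and the all-ones vector $\mathbf 1$.

A $G(w)$ graph has dimension at most $2$. A block model with $m$ groups has dimension at most $m$.

**Definition 2 (Admissibility).** For fixed $\rho\in(0,1)$, a sequence of pairs $(\bar A,\beta)$ is *$\rho$-admissible* if $\beta\lambda_1(A)\to\rho$ in probability and $\beta\log n\to0$.

The second condition says that $\lambda_1(A)\gg\log n$, which holds for example if $d_{\max}\gg\log^2n$. The hypotheses of [4, Theorem 1] force $\lambda_1(\bar A)\ge\epsilon^{-4}\log n$, so they imply this condition when their error $\epsilon$ tends to zero.

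Since $R-I$ is entrywise nonnegative, every nonnegative intervention that exhausts a large budget has ratio at least $(1-\rho)^2-o(1)$. We call this the *trivial ratio*.

## 3 Optimal Oblivious Interventions

Let $P=\beta\bar A$. Let $S_{ij}=\beta^2\bar A_{ij}(1-\bar A_{ij})$ for $i\ne j$, and $S_{ii}=0$. For a matrix $Z$, let $\mathcal S[Z]$ be the diagonal matrix with entries $\sum_jS_{ij}Z_{jj}$. Put $\eta=\beta\log n$ and $N=\lceil\sqrt{\log(1/\eta)}\rceil$, and define
$$M_0=I,\qquad M_{k+1}=PM_k+\sum_{j+l=k-1}\mathcal S[M_j]M_l,\qquad H=\sum_{k=0}^N(k+1)M_k.\tag{1}$$
The matrix $H$ is symmetric, nonnegative and computable in polynomial time. It serves as the expected value of $R^2$.

**Theorem 1.** *For a $\rho$-admissible sequence and a large budget, every oblivious intervention $y$ has competitive ratio $(1-\rho)^2y^\top Hy/C+o(1)$. Hence $\sqrt C\,v_1(H)$ is asymptotically the best oblivious intervention, with ratio $(1-\rho)^2\|H\|+o(1)$.*

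Our main results find the worst case of this ratio.

**Theorem 2.** *For every $\rho$-admissible sequence and large budget, $\sqrt C\,v_1(H)$ has ratio at least $c_\infty(\rho)-o(1)$, where*
$$c_\infty(\rho)=\frac{2(1-\rho)^2}{s(1+s)},\qquad s=\sqrt{1-\rho^2}.$$
*There is a $\rho$-admissible sequence on which no oblivious intervention has large-budget ratio above $c_\infty(\rho)+o(1)$.*

The number $2/(s+s^2)$ is the integral of $(1-t)^{-2}$ against the semicircle law on $[-\rho,\rho]$. In bounded dimension, the semicircle is replaced by a weighted path.

**Definition 3 (Extremal Path).** For $h\ge1$, set $u_0=g_0=1$. For $k\ge1$, define $u_k>0$, $g_k$ and $\alpha_k\ge0$ by
$$u_k(u_k+u_{k-1})=h(1+u_{k-1}),\qquad g_k=\frac h{u_k},\qquad \alpha_k^2=\frac{1-1/g_k}{g_{k-1}}.$$
Let $\rho_m(h)$ be the largest eigenvalue of the path on $\{0,\dots,m-1\}$ in which edge $\{k-1,k\}$ has weight $\alpha_k$. For $m\ge2$, put
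$$c_m(\rho)=(1-\rho)^2\min\{h\ge1:\rho_m(h)\ge\rho\}.$$

**Theorem 3.** *Fix $m\ge2$. For every $\rho$-admissible sequence of dimension at most $m$ and large budget, $\sqrt C\,v_1(H)$ has ratio at least $c_m(\rho)-o(1)$. There is a $\rho$-admissible sequence of block models with $m$ groups on which no oblivious intervention has large-budget ratio above $c_m(\rho)+o(1)$. Moreover,*
$$c_2(\rho)=\frac{1+\rho^2}{(1+\rho)^2},\qquad c_m(\rho)\sim\tfrac12(2-2\rho)^{1-1/(2^{m-1}-1)}\quad(\rho\to1).$$

At $\rho=0.9$, the values of $c_2$, $c_3$ and $c_\infty$ are about $0.50$, $0.12$ and $0.03$. The worst distributions are hierarchies, in which each agent has many random neighbors in a much larger layer below. For finite $m$, the degrees are tuned so that every layer except the bottom one is an equally good target.

The guarantees extend to every budget with a loss of at most a factor of two. We do not claim that this extension is sharp.

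**Corollary 1.** *On a $\rho$-admissible sequence, let $x\ge0$ be a deterministic unit vector such that $\sqrt Cx$ has large-budget ratio at least $c-o(1)$, with $c>0$. Then for all $b\ge0$ and $C>0$, its ratio is at least $c/(1+c)-o(1)$.*

Proofs are in Appendix A. The plan is to show that a small $\|H\|$ forces a small $\lambda_1(A)$. If the oblivious planner has no good target, we build a certificate that the informed planner has no very good one either. The key step is the following deterministic inequality.

**Lemma 1.** *Let $G\succ0$, and let $\Sigma\succeq0$ and $K\succ0$ be diagonal. Suppose that, for some $v\ge0$,*
$$(G^{-1})_{ii}\le1-\Sigma_i,\qquad K_i\le1+v\Sigma_i\quad\text{for all }i,\qquad \|GKG\|\le h.$$
*Let $U=\|K^{1/2}GK^{1/2}\|$, and let $u>0$ solve $u(u+v)=h(1+v)$. Then*
$$U\le u,\qquad \|K\|\le\frac{(1+v)U}{U+v}\le\frac{u^2}h.$$

Iterating this lemma gives the recursion in Definition 3. Its fixed point gives the semicircle.

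## 4 Graphs with Given Expected Degrees

For $G(w)$ graphs, the guarantee is attained by a rule that does not depend on $\beta$. Let $\lambda>\sqrt{w_1}$ be the unique solution of the equation below, and let $x$ be the indicated positive unit vector:
$$\sum_i\frac{\lambda w_i^2}{\lambda^2-w_i}=\sum_iw_i,\qquad x_i\propto\frac{w_i}{\lambda^2-w_i}.\tag{2}$$

**Theorem 4.** *For every $\rho$-admissible sequence of $G(w)$ graphs, $\beta\lambda\to\rho$. The intervention $\sqrt Cx$ has ratio at least $c_2(\rho)-o(1)$ for large budgets, and at least $1/3-o(1)$ for all budgets.*

When $\lambda^2\gg w_1$, rule (2) reduces to the expected degree rule of [4]. Otherwise it moves money toward the hubs. In the simulations of [4], the expected degree rule did well on power law graphs with exponent above $5/2$, and the authors suspected a small-graph effect. The next theorem confirms this.

**Theorem 5.** *Fix $\sigma>5/2$. Consider $G(w)$ graphs with $w_i=c(i+i_0)^{-1/(\sigma-1)}$, where $c$ and $i_0\ge0$ may depend on $n$, $w_n=\Theta(1)$ and $w_1\gg\log^2n$. With $\beta=\rho/\sqrt{w_1}$, the sequence is $\rho$-admissible. For large budgets, the best oblivious ratio tends to $c_2(\rho)$. The ratio of $\sqrt C\,w/\|w\|$ tends to the trivial ratio if $\sigma\ge3$, and to*
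$$(1-\rho)^2(3-\sigma)\int_0^1t^{2-\sigma}\frac{1+\rho^2t}{(1-\rho^2t)^2}\,dt$$
*if $\sigma<3$. Both limits vanish as $\rho\to1$.*

## 5 Strategic Substitutes

Now let $\beta<0$. We require only $\lambda_1(\beta A)<1$, which gives a unique equilibrium. The negative eigenvalues of $\beta A$ may be large. Erdős–Rényi graphs, which are easy for complements, become a worst case.

**Theorem 6.** *Suppose that $\beta<0$, $|\beta|\log^2n\to0$, $\lambda_1(\beta A)\to\rho\in(0,1)$ in probability, and the budget is large. For every such sequence of independent-edge distributions, some oblivious intervention has ratio at least $c_\infty(\rho)-o(1)$. For $G(n,p)$, none has ratio above $c_\infty(\rho)+o(1)$. The hypotheses hold for $G(n,p)$, with a suitable $\beta$, whenever $np(1-p)\gg\log^4n$.*

## A Omitted Proofs

### A.1 Reduction to a Deterministic Problem

Lemmas 2 and 3 assume only
$$\eta=\beta\log n\to0,\qquad \beta\|\bar A\|=O(1),\qquad \beta^2d_{\max}=O(1).\tag{3}$$
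Admissibility implies (3), by Chebyshev's inequality. Indeed, for $v=v_1(\bar A)$, the variable $v^\top Av$ has mean at least $\|\bar A\|-1$ and variance at most $1$. Also, every degree is at most $\lambda_1(A)^2$ and has variance at most its mean.

Under (3), $\|\mathcal S[Z]\|=O(\|Z\|)$. Since $S_{ij}\le\beta^2$ and $\sum_j|Z_{jj}|\le\operatorname{rank}(Z)\|Z\|$, we also have
$$\mathcal S[Z]=o(1)\quad\text{if $Z$ has bounded norm and bounded rank.}\tag{4}$$

Every principal submatrix of $\bar A$ has a row with sum at most $\|\bar A\|$. By repeatedly placing such a row last, we can order the vertices so that $\sum_{i<j}\bar A_{ij}\le\|\bar A\|$ for all $j$. In this order, let $Y_{ij}=\beta(A_{ij}-\bar A_{ij})$ for $i<j$, and $Y_{ij}=0$ otherwise. Then
$$\beta A=P+Y+Y^\top+O(\beta).$$

**Lemma 2.** *Under (3), uniformly over deterministic vectors $x$ and matrices $Z$ of norm at most $1$,*
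$$\mathbb E\|Yx\|^2=O(\beta),\qquad \mathbb E\|YZY^\top-\mathcal S[Z]\|=O(\sqrt\eta).$$

*Proof.* The columns $Y_j$ are independent and centered. They satisfy $\mathbb E\|Y_j\|^2\le\beta^2\|\bar A\|=O(\beta)$, which gives the first claim. Proposition 1, applied to the convex function $\|Yx\|$, shows that any $n$ deterministic vectors $x_j$ of norm at most $1$ satisfy
$$\mathbb E\max_j\|Yx_j\|^4=O\big((\beta+\beta^2\log n)^2\big)=O(\beta^2).\tag{5}$$

Write $YZY^\top=\sum_{j,k}Z_{jk}Y_jY_k^\top$. By the choice of order, the terms with $j=k$ have total mean $\mathcal S[Z]+O(\beta)$. The matrix $\mathbb E\|Y_j\|^2Y_jY_j^\top$ is diagonal and at most $O(\beta)\,\mathbb EY_jY_j^\top$, and $\sum_j\mathbb EY_jY_j^\top$ is bounded. By (5) and Proposition 2, these terms deviate from their mean by $O(\sqrt\eta)$ in expected norm. Taking $Z=I$ gives $\mathbb E\|Y\|^2=O(1)$.

For the other terms we use the standard decoupling. Their sum is four times the average, over all $T\subseteq[n]$, of $\sum_{j\in T}Y_j\xi_j^\top$, where $\xi_j=\sum_{k\notin T}Z_{jk}Y_k$. Fix $T$ and condition on the matrix $Y'$ of columns outside $T$. Put $\omega=\max_{j\in T}\|\xi_j\|$. The two variance parameters in Proposition 2 are $O(\omega^2)$ and $O(\beta\|Y'\|^2)$, and its parameter $L$ is $O(\omega\sqrt\beta)$. Since $\mathbb E\omega^2=O(\beta)$ by (5), and $\|Y'\|\le\|Y\|$, the expected norm is $O(\sqrt\eta+\eta)$. ∎

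**Lemma 3.** *Assume (3).*

*(a) Every deterministic bounded $Z\succ0$ satisfies*
$$\lambda_1(\beta A)\le\lambda_1(P+Z^{-1}+\mathcal S[Z])+o(1).\tag{6}$$

*(b) The matrices $M_k$ are symmetric. There are a constant $\Lambda$ and an event $\mathcal E$ of probability $1-o(1)$ such that, for all $k$ and deterministic unit $x$,*
$$\mathbb E\big[1_{\mathcal E}\,|x^\top((\beta A)^k-M_k)x|\big]\le\Lambda^k\sqrt\eta.$$

*Proof.* (a) Expanding $(I-YZ)Z^{-1}(I-YZ)^\top\succeq0$ gives $Y+Y^\top\preceq Z^{-1}+YZY^\top$. Apply Lemma 2.

(b) Let $\mathcal E$ be the event $\|Y\|^2\le\|\mathcal S[I]\|+1$. Expand $(P+Y+Y^\top)^k$ into words, reading $Y$ as an opening bracket and $Y^\top$ as a closing bracket. In each word, repeatedly replace a factor $YZY^\top$, with $Z$ deterministic, by $\mathcal S[Z]$. By Lemma 2, each replacement has expected cost $O(1)^k\sqrt\eta$ on $\mathcal E$.

An unbalanced word reduces to one that ends in $YZ$ or begins with $ZY^\top$, with $Z$ deterministic. By Lemma 2 its quadratic form has expected size $O(1)^k\sqrt\beta$ on $\mathcal E$. A balanced word reduces to a deterministic matrix. Splitting at the first letter, and at its matching bracket if that letter is $Y$, shows that the sum of these matrices obeys (1). Transposition permutes the balanced words, so $M_k$ is symmetric. ∎

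**Lemma 4.** *For a $\rho$-admissible sequence, $x^\top R^2x=x^\top Hx+o(1)$ uniformly over deterministic unit vectors $x$. There are bounded deterministic matrices $G\succ0$, $\Sigma\succeq0$ and $K\succeq I$, the last two diagonal, with*
$$G^{-1}=I-P-\Sigma,\quad \Sigma=\mathcal S[G]+o(1),\quad K=I+\mathcal S[H],\quad H=GKG+o(1).\tag{7}$$

*Proof.* Fix $r\in(\rho,1)$. With probability $1-o(1)$, we have $\|\beta A\|\le r$. By the choice of $N$, $\Lambda^N\sqrt\eta\to0$ for every constant $\Lambda$. Lemma 3(b), applied to an extreme eigenvector of $M_k$, therefore gives
$$\|M_k\|\le2r^k\quad\text{for all }k\le N\tag{8}$$
when $n$ is large. Let $F(z)=\sum_{k\le N}M_kz^{-k-1}$, so that $H=-F'(1)$. Summing Lemma 3(b) over the power series of $R$ and $R^2$ gives
$$x^\top Rx=x^\top F(1)x+o(1),\qquad x^\top R^2x=x^\top Hx+o(1).$$
In particular, $F(1)\succeq(\frac12-o(1))I$.

By (1), the coefficients of $z^0,\dots,z^{-N}$ vanish in $(zI-P-\mathcal S[F(z)])F(z)-I$. By (8), this expression and its derivative are $O(N^3r^N)$ at $z=1$. Set $\Sigma=\mathcal S[F(1)]$, $K=I+\mathcal S[H]$ and $Q=I-P-\Sigma$. We have shown that $QF(1)=I+o(1)$ and $QH=KF(1)+o(1)$. So $G=Q^{-1}$ exists and equals $F(1)+o(1)$, and (7) follows. ∎

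*Proof of Theorem 1.* We have $\|R\|\to(1-\rho)^{-1}$. For a large budget, $2W(y^*)/C\to(1-\rho)^{-2}$ and $2W(y)/C=y^\top R^2y/C+o(1)$. Apply Lemma 4, conditioning on $y$ if it is random. ∎

*Proof of Corollary 1.* Put $f=\|Rb\|$ and $e=\sqrt C\|R\|$. Then $2W(y^*)\le(f+e)^2\le(1+1/c)(f^2+ce^2)$. Since $R$, $b$ and $x$ are nonnegative, $2W(\sqrt Cx)\ge f^2+(c-o(1))e^2$. ∎

### A.2 The General Guarantee

*Proof of Lemma 1.* By the definition of $U$, we have $G^{-1}\succeq K/U$. Its diagonal gives $\Sigma_i\le1-K_i/U$. Hence $K_i\le1+v-vK_i/U$, that is, $\|K\|\le(1+v)U/(U+v)$. Next,
$$U^2=\|K^{1/2}GKGK^{1/2}\|\le h\|K\|.$$
Together these give $U(U+v)\le h(1+v)$, so $U\le u$. Finally, $(1+v)U/(U+v)\le(1+v)u/(u+v)=u^2/h$. ∎

Suppose that the last two hypotheses of Lemma 1 hold only up to $o(1)$, with $v$ and $h$ fixed. Dividing $K$ by a factor $1+o(1)$ shows that the conclusions hold up to $o(1)$.

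*Proof of the guarantee in Theorem 2.* We use only (6), (7) and $P_{ii}\ge0$. Let $B=K^{1/2}GK^{1/2}$. Pass to a subsequence on which $\|H\|\to h$ and $\|B\|\to U$. Since $B_{ii}\ge G_{ii}\ge1/(G^{-1})_{ii}\ge1$, we have $U\ge1$.

From $GKG\preceq\|B\|G$ and (7), we get $K_i\le1+U\Sigma_i+o(1)$. Lemma 1 with $v=U$ gives
$$2U^2\le h(1+U),\qquad \|K\|\le\tfrac12(1+U)+o(1).\tag{9}$$

Fix $t>0$ and take $Z=G+tGKG$. Apply the identity
$$\frac1{\zeta+t\zeta^2}=\frac1\zeta-t+\frac{t^2\zeta}{1+t\zeta}$$
to $B$, and conjugate by $K^{1/2}$. This gives $Z^{-1}\preceq G^{-1}-tK+\frac{t^2U}{1+tU}K+o(1)$. Also $\mathcal S[Z]=\Sigma+t(K-I)+o(1)$. With $q=1+tU$, inequalities (6) and (9) yield
$$\rho\le1-t+\frac{1+U}2\cdot\frac{t^2U}{1+tU}=\frac{(U-1)q+(U+1)/q}{2U}.$$
The infimum over $q>1$ is $\sqrt{1-U^{-2}}$. Thus $U\ge1/s$, and (9) gives $h\ge2U^2/(1+U)\ge2/(s+s^2)$. Apply Theorem 1. ∎

### A.3 The Guarantee in Dimension $m$

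**Weighted paths.** Let $J$ be a path on $\{0,\dots,m-1\}$ with weights $\alpha_k$, and put $\alpha_0=0$. Let $J_k$ be its restriction to $\{0,\dots,k\}$, and let $g_k(z)=((zI-J_k)^{-1})_{kk}$. By Schur complementation,
$$g_k(z)=\frac1{z-\alpha_k^2g_{k-1}(z)}.\tag{10}$$
Put $h_k=-g_k'(1)$ and $\kappa_k=h_k/g_k(1)^2$. Then $h_0=\kappa_0=1$ and $\kappa_k=1+\alpha_k^2h_{k-1}$.

Now take the path of Definition 3. We have $1\le u_k\le h$, so the weights are real. They vanish when $h=1$ and are positive when $h>1$. By construction $g_k(1)=g_k>0$, so all pivots of $I-J$ are positive and $\rho_m(h)<1$. If $h_{k-1}/g_{k-1}=u_{k-1}$, then $\kappa_k=1+(1-u_k/h)u_{k-1}=u_k^2/h$. By induction,
$$\kappa_k=u_k^2/h,\qquad h_k=h,\qquad h_k/g_k=u_k\qquad(k\ge1).\tag{11}$$
The function $\rho_m$ is continuous, and $\rho_m(h)\ge\alpha_1\to1$ as $h\to\infty$. So the minimum in Definition 3 exists, and the minimizer satisfies $\rho_m(h)=\rho$.

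*Proof of the guarantee in Theorem 3.* Pass to a subsequence on which $\|H\|\to h\ge1$, and use the path of Definition 3 for this $h$. By Theorem 1, it suffices to show that $\rho\le\rho_m(h)$.

*Step 1: the vertices form $m$ layers.* Let $T=\beta^2\bar A$. It has bounded row sums, and its eigenvalues are $O(\beta)$. The vector $\mathbf 1$ lies in a $T$-invariant space of dimension at most $m$. The Cayley–Hamilton theorem on that space gives $\|T^m\mathbf 1\|_\infty=O(\beta)$.

Put $\tau=\beta^{1/(2m)}$. The *height* of $i$ is the largest $k\in\{0,\dots,m-1\}$ with $(T^k\mathbf 1)_i\ge\tau^k$. If $l\le m-1$ is at least the height of $i$, then for large $n$,
$$\tau^{l+1}>(T^{l+1}\mathbf 1)_i\ge\tau^l\sum_{j\text{ of height }l}T_{ij}.$$
Write $j\prec i$ if $j$ has smaller height than $i$. Since $S_{ij}\le T_{ij}$, we obtain $\sum_{j\not\prec i}S_{ij}\le m\tau=o(1)$.

Let $\gamma_i=1/(1-\Sigma_i)$. By (7), $0<\gamma_i\le G_{ii}$, so $\gamma_i^2K_i\le(GKG)_{ii}\le h+o(1)$. The matrix $G-\operatorname{diag}(\gamma)=GP\operatorname{diag}(\gamma)$ is bounded and has rank at most $m$. By (4) and (7),
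$$\Sigma_i=\sum_{j\prec i}S_{ij}\gamma_j+o(1),\qquad K_i=1+\sum_{j\prec i}S_{ij}\gamma_j^2K_j+o(1).\tag{12}$$

*Step 2: comparison with the path.* We claim that every $i$ of height at most $k$ satisfies
$$\gamma_iK_i\le u_k+o(1),\qquad K_i\le\kappa_k+o(1).\tag{13}$$
For $k=0$ this follows from (12). If it holds for $k-1$, then (12) gives $K_i\le1+u_{k-1}\Sigma_i+o(1)$ for heights at most $k$. Lemma 1 for the $1\times1$ matrix $\gamma_i$, together with (11), gives (13).

In particular, $K_i\le1+u_{m-2}\Sigma_i+o(1)$ for every vertex. Lemma 1 for the whole matrix $G$ then gives
$$G^{-1}\succeq K/u_{m-1}-o(1).\tag{14}$$

*Step 3: the certificate.* Fix $z\in(\rho_m(h),1)$, and put $t=1-z$. Define
$$\phi_k=\frac{1/g_k-1/g_k(z)}{\kappa_k},\qquad \theta_k=\frac{g_k(z)-g_k}{h_k}.$$
From (10), (11) and $g_k(z)>0$, we have
$$\phi_0=t,\qquad \phi_ku_k<1,\qquad \theta_k=\frac{\phi_k}{1-\phi_ku_k},\qquad \phi_k=\theta_{k-1}-\frac{\theta_{k-1}-t}{\kappa_k}\quad(k\ge1).$$
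Since $\kappa_k\ge1$, induction gives $\theta_k\ge\phi_k\ge t$.

In order of increasing height, define $\tilde\Sigma_i=\sum_{j\prec i}S_{ij}\tilde\gamma_j$ and $\tilde\gamma_i=1/(z-\tilde\Sigma_i)$. We claim that every $i$ of height at most $k$ satisfies
$$t+\tilde\Sigma_i-\Sigma_i\le\phi_kK_i+o(1),\tag{15}$$
$$0<\tilde\gamma_i\le\gamma_i+\theta_k\gamma_i^2K_i+o(1).\tag{16}$$

Inequality (15) is immediate for $k=0$. If it holds for $k$, then $z-\tilde\Sigma_i\ge(1-\phi_k\gamma_iK_i)/\gamma_i-o(1)$, which is bounded away from zero by (13). Therefore
$$0<\tilde\gamma_i\le\gamma_i+\frac{\phi_k\gamma_i^2K_i}{1-\phi_k\gamma_iK_i}+o(1),$$
and (13) gives (16). If (16) holds for $k-1$, then by (12), for heights at most $k$,
$$t+\tilde\Sigma_i-\Sigma_i\le t+\theta_{k-1}(K_i-1)+o(1)=K_i\Big(\theta_{k-1}-\frac{\theta_{k-1}-t}{K_i}\Big)+o(1).$$
Since $K_i\le\kappa_k+o(1)$ and $\theta_{k-1}\ge t$, this gives (15) for $k$. The claim follows.

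By (14), and (15) with $k=m-1$,
$$zI-P-\tilde\Sigma\succeq(1/u_{m-1}-\phi_{m-1})K-o(1).$$
The coefficient is positive, so $Z=(zI-P-\tilde\Sigma)^{-1}$ is bounded and positive definite. It differs from $\operatorname{diag}(\tilde\gamma)$ by a bounded matrix of rank at most $m$. By (4) and Step 1, $\mathcal S[Z]=\tilde\Sigma+o(1)$. Now (6) gives $\rho\le z$. Let $z$ decrease to $\rho_m(h)$. ∎

### A.4 The Worst Distributions

**Lemma 5.** *Let $J$ be a path on $m\ge2$ vertices with positive weights and $\lambda_1(J)=\rho<1$. There is a $\rho$-admissible sequence of block models with $m$ groups for which $\|H\|\to\max_kh_k$.*

*Proof.* Let $d\to\infty$ through the integers, and put $\beta=d^{-1/2}$. Group $k\in\{0,\dots,m-1\}$ has $n_k=d^{2(m-1-k)}$ vertices. Join groups $k$ and $k-1$ with edge probability $\alpha_k^2d/n_{k-1}$, and include no other edges.

A vertex of group $k$ expects $\alpha_k^2d$ neighbors in group $k-1$ and at most $1/d$ in group $k+1$. Also $\|P\|=O(d^{-1/2})$. So (3) holds. If $Z$ is diagonal with a constant value $\zeta_k$ on group $k$, then $\mathcal S[Z]$ equals $\alpha_k^2\zeta_{k-1}+o(1)$ on group $k$.

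For $z>\rho$, take $\zeta_k=g_k(z)$. Then (6) and (10) give $\lambda_1(\beta A)\le z+o(1)$.

Next, compare (1) with the coefficients of the identity $zg_k(z)=1+\alpha_k^2g_{k-1}(z)g_k(z)$. For each fixed $l$, the matrix $M_l$ is, up to $o(1)$, diagonal with value $(J_k^l)_{kk}$ on group $k$. By Lemma 3(b),
$$\|\beta A\|^{2l}\ge(J^{2l})_{m-1,m-1}-o(1).$$
The Perron vector of $J$ is positive, so the $2l$-th root of this entry tends to $\rho$ as $l\to\infty$. Hence the sequence is $\rho$-admissible. By (8) we may sum over $l$. Up to $o(1)$, the matrix $H$ is diagonal with value $h_k$ on group $k$. ∎

*Completion of Theorem 2.* Give all edges of the path the weight $\alpha=\rho/(2\cos\frac\pi{m+1})$, so that $\lambda_1(J)=\rho$. Take $m$ large enough that $2\alpha<1$. The number of closed walks of length $2l$ from the end of a path is at most the Catalan number. Hence
$$h_k\le\sum_{l\ge0}\frac{2l+1}{l+1}\binom{2l}l\alpha^{2l}=\frac2{s_m(1+s_m)},\qquad s_m=\sqrt{1-4\alpha^2}.$$
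As $m\to\infty$, we have $s_m\to s$. For each $m$, choose a sufficiently late member of the sequence in Lemma 5. The resulting sequence is $\rho$-admissible and has $\limsup\|H\|\le2/(s+s^2)$. Apply Theorem 1. ∎

*Completion of Theorem 3.* Apply Lemma 5 to the path of Definition 3, with the minimizing $h$. By (11), $\|H\|\to h$, which proves tightness. For $m=2$ we have $\alpha_1=\rho$, so $h=h_1=(1+\rho^2)/(1-\rho^2)^2$.

For the asymptotics, note that $\det(zI-J)=\prod_k1/g_k(z)$. Its logarithmic derivative at $1$ gives $\operatorname{tr}(I-J)^{-1}=\sum_ku_k$. Also $h_{m-1}\le g_{m-1}/(1-\rho)$. Therefore
$$u_{m-1}\le\frac1{1-\rho}\le\sum_{k<m}u_k.$$
As $\rho\to1$ we have $h\to\infty$. Then $u_1\sim\sqrt{2h}$, and $u_k\sim\sqrt{hu_{k-1}}\gg u_{k-1}$ for $k\ge2$. With $q=2^{m-1}$, it follows that $(1-\rho)^{-1}\sim u_{m-1}\sim h(2/h)^{1/q}$. Solving for $h$ gives $(1-\rho)^2h\sim\frac12(2-2\rho)^{1-1/(q-1)}$. ∎

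### A.5 Given Expected Degrees

Let $D=\beta^2\operatorname{diag}(w)$. Here $\|\bar A\|=\sum w_i^2/\sum w_i$. We have $\sum_j\bar A_{ij}^2\le\|\bar A\|$ and $\sum_j\bar A_{ij}w_j=w_i\|\bar A\|$. So under (3),
$$\mathcal S[I]=D+o(1),\qquad \mathcal S[D]=o(1).\tag{17}$$

*Proof of Theorem 4.* The left side of the equation in (2) decreases from $\infty$ to $0$, so $\lambda$ is well defined. Put $\ell=\beta\lambda$. Then (2) says that $(P+D/\ell)x=\ell x$. Since $x$ is positive, $\ell=\lambda_1(P+D/\ell)$. Hence $\|D\|\le\ell^2\le\ell\|P\|+\|D\|$, and $\ell$ is bounded. Pass to a subsequence on which $\ell\to\ell_0$.

For $z>\ell_0$, the matrix $Z=(zI-P-D/z)^{-1}$ is bounded and positive definite. Up to a bounded matrix of rank one, it is diagonal with entries $1/z+O(D_i)$. By (4) and (17), $\mathcal S[Z]=D/z+o(1)$. So (6) gives $\rho\le z$, and therefore $\ell_0\ge\rho>0$.

Let $\psi=x+Y^\top x/\ell$. Lemma 2 and (17) give $Yx=o(1)$ and $YY^\top=D+o(1)$. They give $PY^\top=o(1)$, because $P$ has rank one. They also give $\|Y^\top Y^\top\|^2=\|YDY^\top\|+o(1)=o(1)$. Thus
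$$\beta A\psi=(P+D/\ell)x+Y^\top x+o(1)=\ell\psi+o(1),$$
$$\langle x,\psi\rangle=1+o(1),\qquad \|\psi\|^2=1+x^\top Dx/\ell^2+o(1)\le2+o(1).$$
It follows that $\ell_0\le\rho$, so $\ell\to\rho$.

The projection of $x$ on $\psi$ has squared norm at least $\frac12-o(1)$, and $R^2\psi=(1-\rho)^{-2}\psi+o(1)$. On the orthogonal complement of $\psi$, use $R^2\succeq((1+\rho)^{-2}-o(1))I$. This gives
$$(1-\rho)^2x^\top R^2x\ge\frac12+\frac{(1-\rho)^2}{2(1+\rho)^2}-o(1)=c_2(\rho)-o(1).$$
Corollary 1 gives the bound for all budgets. ∎

*Proof of Theorem 5.* We have $w_i\le w_n(n/i)^{1/(\sigma-1)}$, so $\sum_iw_i^p=\Theta(n)$ for $0<p<\sigma-1$. Choosing such a $p$ in $(3/2,2)$ gives $\|\bar A\|=O(w_1^{2-p})=o(\sqrt{w_1})$. Thus $P=o(1)$, and (3) holds.

By (1) and (17), $M_{2l}=D^l+o(1)$ and $M_{2l+1}=o(1)$ for each fixed $l$. Since $\|D\|=\rho^2$, Lemma 3(b) gives $\|\beta A\|\ge\rho-o(1)$. Inequality (6), with $Z=(zI-D/z)^{-1}$ and $z>\rho$, gives the reverse bound. So the sequence is $\rho$-admissible, and by (8),
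$$H=(I+D)(I-D)^{-2}+o(1).$$
In particular, $(1-\rho)^2\|H\|\to c_2(\rho)$.

Up to $o(1)$, the quantity $w^\top Hw/\|w\|^2$ is the mean of $(1+\rho^2t)/(1-\rho^2t)^2$, where $t=w_i/w_1$ and $i$ is drawn with probability proportional to $(i+i_0)^{-2/(\sigma-1)}$. Let $Q=(n+i_0)/(1+i_0)=(w_1/w_n)^{\sigma-1}$, which tends to infinity.

If $\sigma\ge3$, the event $i+i_0\le L(1+i_0)$ has probability $O(L/\log Q)$ for each fixed $L$. So $t\to0$ in probability. If $\sigma<3$, then $w_1=O(\sqrt n)$ gives $Q=o(n)$, so $i_0\to\infty$. Comparing sums with integrals, the distribution function of $t$ tends to $t^{3-\sigma}$. Theorem 1 now gives both limits. The integral in the statement is $O(1/(1-\rho))$ as $\rho\to1$. ∎

### A.6 Substitutes

*Proof of Theorem 6.* Set the diagonal of $\bar A$ to zero, and use the notation of Proposition 3.

*The edge.* Suppose that $Z\succ0$ and $P+Z^{-1}+\mathcal S'[Z]\preceq\mu I$. The diagonal gives $1/Z_{ii}+\sum_jS_{ij}Z_{jj}\le\mu$. Hence $Z_{jj}\ge1/\mu$ for all $j$, and $\mu\ge\nu$. By Proposition 3(a), $\lambda_{\rm f}\ge\nu$. The error in part (c) is $o(1)(1+\nu)$, so $\nu=O(1)$ and $\lambda_{\rm f}\to\rho$.

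By Cauchy–Schwarz, every absolute row and column sum of $S\circ Z^\top$ is at most $|\beta|\nu\|Z\|$. So $\mathcal S'[Z]=\mathcal S[Z]+o(1)$ for bounded $Z$, and part (a) gives (6).

*The guarantee.* In this proof, let $G=G(1)$, $H=-G'(1)$, $\Sigma=\mathcal S[G]$ and $K=I+\mathcal S[H]$. These matrices are bounded, and $G$ and $H$ are positive definite. Part (b) and its derivative give (7), once we absorb $S\circ G$ into $P$. That term has zero diagonal and norm $o(1)$. The argument of Section A.2 did not require $P$ to be bounded or nonnegative off the diagonal. It gives $\|H\|\ge2/(s+s^2)-o(1)$.

We next show that $H$ describes oblivious welfare. Fix a nonreal $z$ and a deterministic unit vector $x$, and let $v=(zI-\beta A)^{-1}x$. By the resolvent identity, flipping edge $ij$ changes $x^\top v$ by at most $2|\beta v_iv_j|+O(\beta^2)(|v_i|^2+|v_j|^2)$. The Efron–Stein inequality gives
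$$\operatorname{Var}(x^\top v)=O\Big(\mathbb E\sum_{i,j}S_{ij}\big(|v_iv_j|^2+\beta^2|v_i|^4\big)\Big)=O(\beta^2).$$
With part (d), we get $x^\top v=x^\top G(z)x+o(1)$.

The functions $t\mapsto(z-t)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Approximating a function in $C_0(\mathbb R)$ that equals $(1-t)^{-2}$ for $t\le(1+\rho)/2$ gives $x^\top R^2x=x^\top Hx+o(1)$, uniformly in $x$. As in Theorem 1, the best oblivious ratio is $(1-\rho)^2\|H\|+o(1)$.

*Erdős–Rényi graphs.* Fix $z>\rho$. By symmetry, $G(z)$ acts as a scalar $g(z)>0$ on $\mathbf 1^\perp$, and its diagonal entries are $g(z)+o(1)$. Since $P=o(1)$ on $\mathbf 1^\perp$, part (b) gives
$$1/g(z)+\nu^2g(z)=z+o(1).$$
As $z>\rho$ is arbitrary, $2\nu\le\rho+o(1)$.

Put $g=g(1)$. The eigenvalue of $P$ on $\mathbf 1$ is at most $o(1)$, so $\|G\|\le g+o(1)$. Also $K=\kappa I$ with $\kappa=1+\nu^2\kappa g^2+o(1)$. Any subsequential limits satisfy $g=1+\nu^2g^2$ and $\kappa(2-g)=1$. Thus $g<2$, which forces $g=2/(1+s')$ with $s'=\sqrt{1-4\nu^2}\ge s$. In the limit,
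$$\|H\|\le\kappa g^2=\frac2{s'(1+s')}\le\frac2{s(1+s)}.$$

Finally, if $np(1-p)\gg\log^4n$, scale $\beta<0$ so that $\lambda_{\rm f}=\rho$. Then $\nu\le\rho$ gives $|\beta|\log^2n\to0$, and part (c) gives $\lambda_1(\beta A)\to\rho$. ∎

## B Imported Results

**Proposition 1 ([14]).** *Let $f$ be a convex $1$-Lipschitz function of independent variables, each confined to an interval of length $\beta$. Then $\Pr(|f-\operatorname{med}f|>t)\le4e^{-t^2/(4\beta^2)}$.*

**Proposition 2 ([15]).** *Let $X_j$ be independent centered $n\times n$ real matrices, with $n\geq 2$. Put $V=\max(\|\sum_j\mathbb EX_jX_j^\top\|,\|\sum_j\mathbb EX_j^\top X_j\|)$ and $L^2=\mathbb E\max_j\|X_j\|^2$. Then $\mathbb E\|\sum_jX_j\|=O(\sqrt{V\log n}+L\log n)$.*

The last proposition is used only for Theorem 6. We state the cited results as they specialize to adjacency matrices.

**Proposition 3.** *Let $\bar A$ have zero diagonal, and let $|\beta|\le1$. Let $(s_{ij})_{i<j}$ be a free semicircular family with trace $\tau$, and set*
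$$X_{\rm f}=P\otimes1+\sum_{i<j}\sqrt{S_{ij}}\,(e_ie_j^\top+e_je_i^\top)\otimes s_{ij}.$$
*Let $\lambda_{\rm f}$ be the top of its spectrum, and let $G(z)=(\mathrm{id}\otimes\tau)(z-X_{\rm f})^{-1}$. Put $\nu^2=\max_i\sum_jS_{ij}$ and $\mathcal S'[Z]=\mathcal S[Z]+S\circ Z^\top$, where $\circ$ is the entrywise product.*

*(a) ([11]; see [2, (1.6)].) $\lambda_{\rm f}=\inf_{Z\succ0}\lambda_1(P+Z^{-1}+\mathcal S'[Z])$.*

*(b) ([9].) $G(z)^{-1}=zI-P-\mathcal S'[G(z)]$ for nonreal $z$, and by continuity for real $z>\lambda_{\rm f}$.*

*(c) ([2, Theorems 2.2 and 2.4], [3].) With probability $1-O(1/n)$,*
$$|\lambda_1(\beta A)-\lambda_{\rm f}|=O\big((|\beta|\nu)^{1/2}\log^{3/4}n+(|\beta|\nu^2)^{1/3}\log^{2/3}n+|\beta|\log n\big).$$

*(d) ([1, Theorem 2.8] and the resolvent universality theorem of [3].) For fixed nonreal $z$,*
$$\|\mathbb E(zI-\beta A)^{-1}-G(z)\|=O(|\beta|\nu^2+|\beta|^3\log n).$$
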